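\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\Disc}{\operatorname{Disc}}

\title{A dichotomy for the $p$-regularized and trust region subproblems\\ in polynomial norms of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-regularized subproblem and the trust region subproblem compute a Newton-like step by minimizing a quadratic model while penalizing or bounding the step length. In the Euclidean norm both are polynomially solvable and have at most one local-nonglobal minimizer. We study them in an arbitrary polynomial norm $F^{1/d}$ on $\R^n$, for fixed degree $d$ and fixed rational $p>2$. Their difficulty is governed by the least number $\rho$ of linear and quadratic forms in which $F$ is a polynomial. The largest possible number of strict local minimizers is at most $n^{O(\rho)}$, and it is at least $2^{\rho^{\Omega(1)}}$ for \emph{every} such norm with $\rho$ above a constant. When $F$ has integer coefficients, both subproblems are solvable to high accuracy in time $n^{O(\rho^{d-1})}$ times a polynomial, after a preprocessing of $F$. Conversely, the clique problem on $\rho^{\Omega(1)}$ vertices reduces to their high-accuracy solution by a nonuniform polynomial-time reduction. Under a weak nonuniform exponential time hypothesis, and for coefficients of polynomial length, the subproblems therefore have quasi-polynomial circuits exactly when $\rho$ is polylogarithmic. Every non-Euclidean polynomial norm invariant under permutations and sign changes has $\rho\ge n/2-d$, however close to Euclidean it is.
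\end{abstract}

\section{Introduction}

Newton's method is made globally convergent by controlling the length of its steps. Given the gradient $c$ and the symmetric, possibly indefinite, Hessian $H$ at the current iterate, and a norm $N$ on $\R^n$, the step is computed from one of the models
\begin{align*}
\text{(p-RS)}\quad&\min_{x\in\R^n}\ \tfrac12x^THx+c^Tx+\frac{\sigma}{p}N(x)^p,\\
\text{(TRS)}\quad&\min_{N(x)\le\Delta}\ \tfrac12x^THx+c^Tx,
\end{align*}
where $p>2$ and $\sigma,\Delta>0$. The designer of the method chooses $N$, but has no control over $H$ and $c$.

In the literature $N$ is usually Euclidean. Then (TRS) can be solved globally and efficiently \cite{MS}, and Mart\'{\i}nez \cite{Mar} proved that it has at most one local-nonglobal minimizer. Global minimizers of (p-RS) were characterized for $p=3$ in \cite{NP,CGT}. Hsia, Sheu and Yuan \cite{HSY} characterized all local minimizers for every $p>2$ and proved the analogue of Mart\'{\i}nez's theorem. Their work shows that the exponent $p$ plays no role in the good behaviour of the subproblem. We ask about the other ingredient: \emph{for which norms is the subproblem tractable?}

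Other norms are of algorithmic interest \cite{GT}, and there are results in both directions. Systems that involve $x$ only through a fixed number of quadratic functions can be solved in polynomial time; see Barvinok \cite{Bar} and Grigoriev and Pasechnik \cite{GP}. Maximizing a quadratic form over the $\ell_q$ ball, $q>2$, is NP-hard \cite{GRSW}. Bhattiprolu, Lee and Naor \cite{BLN} relate constant-factor approximability over a general norm ball to its type-2 constant, with conditional hardness when that constant grows polynomially. Such metric criteria do not distinguish among norms close to the Euclidean one. To our knowledge, no converse to the results of \cite{Bar,GP} was known.

We prove such a converse for \emph{polynomial norms}, that is, norms $N=F^{1/d}$ in which $F$ is a form of even degree $d\ge4$. They include the Euclidean, $\ell_d$ and Schatten-$d$ norms, and as $d$ grows they approximate every norm \cite{AKH}. Define the \emph{quadratic rank} $\rho(F)$ to be the least $\rho$ for which
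\begin{equation}\label{rep}
F(x)=\Phi\bigl(q_1(x),\dots,q_\rho(x)\bigr),
\end{equation}
where each $q_i$ is a real linear or quadratic form and $\Phi$ is a real polynomial. By homogeneity we may assume $\deg\Phi\le d$. Clearly $1\le\rho(F)\le n$, and Euclidean norms have $\rho(F)=1$. With $d$ and a rational $p>2$ fixed, the main results are as follows.

\begin{itemize}
\item Theorem \ref{t:rank} (\emph{cf.} the results on strength in \cite{KZ,BDE}): $\rho(F)$ is polynomially equivalent to the largest slice rank of a third derivative of $F$.

\item Theorem \ref{t:embed}: If $\rho(F)$ exceeds a fixed power of $k/\theta$, then (p-RS) simulates, with error $O(\theta)$, every function $(\|z\|^2-1)^2+f(z)$ in which $f$ is a cubic form on $\R^k$ bounded by one on the unit sphere.

\item Theorem \ref{t:count} (\emph{cf.} \cite{Mar,HSY} for the Euclidean norm): Both subproblems have at most $n^{O(\rho(F))}$ strict local minimizers. There is a constant $K$ such that, if $\rho(F)\ge\nu^K$ with $\nu\ge2$, each has an instance with at least $2^\nu$ of them.

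\item Theorems \ref{t:hard} and \ref{t:alg} (\emph{cf.} Section 4 of \cite{HSY}): Let $F$ have integer coefficients. If $\rho(F)\ge\nu^K$, the clique problem on $\nu$ vertices reduces nonuniformly to either subproblem. After a preprocessing of $F$, either is solvable to accuracy $\varepsilon$ in time $n^{O(\rho(F)^{d-1})}$ times a polynomial in the input length and $\log(1/\varepsilon)$.
\end{itemize}

The lower bounds hold for each individual norm, with no assumption of genericity or of distance from the Euclidean norm. For example, the subproblems are hard in the norm $(\|x\|_2^4+2^{-n}\|x\|_4^4)^{1/4}$, and polynomially solvable in every norm $(\|A_1x\|_2^4+\|A_2x\|_2^4)^{1/4}$ with rational $A_1,A_2$. The first example also shows why the hardness must concern high accuracy, with $\log(1/\varepsilon)$ counted in the input length. ``Nonuniformly'' means that the reduction uses a string of polynomial length that depends on the norm and on $\nu$, but not on the graph. The resulting dichotomy is Corollary \ref{c:dich}. Corollary \ref{c:sym} specializes it to norms invariant under permutations and sign changes, where only the Euclidean norm escapes the lower bounds.

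The upper bounds use the methods of \cite{Bar,GP}; the main contribution is the converse. Theorem \ref{t:alg} also allows a fixed number of linear inequalities. It thus covers, for rational $p$, the case $p\ne4$ raised at the end of \cite{HSY}.

\medskip
\noindent\textbf{Notations.} Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. The derivative in direction $u$ is $\partial_u$, and $e_i$ is the $i$th unit vector. The constants $K,K_0,K_1,\dots$, $c_1,c_2,\dots$ and those in $O(\cdot)$ are positive and depend only on $d$ and $p$. Statements about sizes apply when $F$ has integer coefficients of at most $L$ bits. In that case a number or array is \emph{moderate} if its entries are at most $2^{(n+L)^{O(1)}}$ in absolute value.

\section{Characterization of the Quadratic Rank}

The \emph{slice rank} $\srk(C)$ of a real cubic form $C$ is the least codimension of a real subspace on which $C$ vanishes. It is subadditive and does not increase under linear substitutions. Restriction to a subspace of codimension $j$ lowers it by at most $j$.

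The discriminant $\Disc$ of cubics in $k$ variables is a nonzero polynomial of degree $k2^{k-1}$ in their coefficients. It vanishes at $C$ exactly when $\nabla C$ has a nonzero complex root \cite{GKZ}. We have
\begin{equation}\label{disc}
\srk(C)<k/2\quad\Longrightarrow\quad\Disc(C)=0.
\end{equation}
Indeed, $C=\sum_{i\le\srk(C)}\ell_iQ_i$ with $\ell_i$ linear and $Q_i$ quadratic. These are fewer than $k$ forms, so they have a common nonzero complex root, and $\nabla C$ vanishes there.

Let $C_v(h)$ be the coefficient of $t^3$ in $F(v+th)$. Thus $C_v=\partial_v^{d-3}F/(d-3)!$. Define
\[
s(F)=\max_{v\in\R^n}\srk(C_v).
\]
Since $C_v(v)=\binom d3F(v)$, we have $s(F)\ge1$.

Call a form $f$ on $\R^n$ \emph{$k$-universal} if no nonzero polynomial in the coefficients of a form in $k$ variables, of the same degree as $f$, vanishes at $f\circ G$ for all $G\in\R^{n\times k}$. The next lemma is the key argument of Bik, Draisma and Eggermont \cite[Section 2]{BDE}. We include the proof for the form in which we use it.

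\begin{lem}\label{l:bde}
Let $f$ be a form of degree $d'\ge3$, and suppose that a nonzero polynomial of degree $D$ vanishes at all $f\circ G$, $G\in\R^{n\times k}$. Then there is a nonzero polynomial $\Theta$ on $\R^{n\times k}$, of degree at most $d'D$, with the following property. If $\Theta(G)\ne0$, then $f$ is a polynomial in its derivatives of orders $1,\dots,d'-1$ along the columns of $G$.
\end{lem}

\begin{proof}
Take a nonzero polynomial $P$ of least degree that vanishes at all $f\circ G$. It is not constant. Powers of linear forms span the forms of degree $d'$. Hence there is a linear form $\ell$ on $\R^k$ such that the derivative $P'$ of $P$ in direction $\ell^{d'}$ is nonzero. By minimality, $\Theta(G)=P'(f\circ G)$ is not identically zero. For $x\in\R^n$, Taylor's formula gives
\[
f\bigl(Gz+t\ell(z)x\bigr)=f(Gz)+\sum_{j=1}^{d'-1}t^j\ell(z)^j\,\frac{\partial_{Gz}^{\,d'-j}f(x)}{(d'-j)!}+t^{d'}f(x)\ell(z)^{d'}.
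\]
The polynomial $P$ vanishes at this form in $z$ for all $t$ and $x$. Extracting the coefficient of $t^{d'}$ shows that $\Theta(G)f(x)$ is a polynomial in the stated derivatives.
\end{proof}

\begin{lem}[\emph{cf.} \cite{DES,BDE}]\label{l:cubic}
A cubic form $C$ with $\srk(C)>k^2$ is $k$-universal.
\end{lem}

\begin{proof}
Otherwise Lemma \ref{l:bde} writes $C$ as a polynomial in quadratic forms and at most $k^2$ linear forms. Every term of degree three contains a linear factor. So $C$ vanishes wherever these linear forms do, and $\srk(C)\le k^2$.
\end{proof}

\begin{thm}\label{t:rank}
It holds that
\[
s(F)\le\rho(F)\le K_0\,s(F)^{d-1}.
\]
If $F$ has integer coefficients, there is a rational representation \eqref{rep} of polynomial bit size with at most $K_0s(F)^{d-1}$ forms. A randomized polynomial-time algorithm finds one with probability at least $1/2$.
\end{thm}

\begin{proof}
Suppose \eqref{rep} holds and $\nabla q_i(v)^Th=0$ for all $i$. Then each $q_i(v+th)$ is even in $t$, so $C_v(h)=0$. This proves $s(F)\le\rho(F)$.

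Put $s=s(F)$ and $k=2^{d-2}s+1$. By polarization, each cubic $\partial_{u_1}\cdots\partial_{u_{d-3}}F$ is a linear combination of at most $2^{d-3}$ cubics $C_v$. Its slice rank is therefore less than $k/2$. Let $f$ be $F$ or an iterated directional derivative of $F$, of degree $d'\ge3$. For any $G\in\R^{n\times k}$ we have $\partial_{e_1}^{d'-3}(f\circ G)=(\partial_{Ge_1}^{d'-3}f)\circ G$. Hence \eqref{disc} gives
\[
\Disc\bigl(\partial_{e_1}^{d'-3}(f\circ G)\bigr)=0.
\]
The operator $\partial_{e_1}^{d'-3}$ maps the forms of degree $d'$ onto the cubics, so this is a nontrivial equation of degree $k2^{k-1}$. Thus Lemma \ref{l:bde} applies to every such $f$.

Apply the lemma to $F$ with a matrix $G_1$. Next choose one matrix $G_2$ that works for all the resulting derivatives of degree at least three, and continue. Each round lowers the largest degree. After $d-2$ rounds, $F$ is a polynomial in its derivatives of orders $d-2$ and $d-1$ along the columns of $G_1,\dots,G_{d-2}$. These are at most $2(dk)^{d-1}$ quadratic and linear forms, which proves the upper bound.

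At most $(dk)^d$ polynomials $\Theta$ occur, each of degree at most $dk2^{k-1}$. Choose the entries of the $G_j$ independently and uniformly from $\{1,\dots,(dk)^{d+1}2^k\}$. By the Schwartz--Zippel lemma, all rounds succeed with probability at least $1/2$. The coefficients of $\Phi$ then solve a consistent rational linear system of polynomial size. As $s$ is unknown, the algorithm tries $s=1,\dots,n$ and stops at the first consistent system.
\end{proof}

Call $F$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{pro}\label{p:sym}
If $F$ is symmetric and is not a multiple of $\|x\|^d$, then $\rho(F)\ge n/2-d$.
\end{pro}

\begin{proof}
We may assume $n\ge d$. Write $F=\Psi(P_2,P_4,\dots,P_d)$, where the power sums $P_j=\sum_ix_i^j$ are algebraically independent. Let $\Psi_j(v)$ be the derivative of $\Psi$ with respect to $P_j$, evaluated at the power sums of $v$. By assumption $\Psi_j\not\equiv0$ for some $j\ge4$. Choose $v$ with distinct coordinates at which this $\Psi_j$ is nonzero. On the subspace where $\nabla P_j(v)^Th=0$ for all $j$, which has codimension at most $d/2$,
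\[
C_v(h)=\sum_{i=1}^n\chi(v_i)h_i^3,\qquad \chi(t)=\sum_{j=4,6,\dots,d}\binom j3\Psi_j(v)\,t^{j-3}.
\]
At least $n-d$ of the numbers $\chi(v_i)$ are nonzero. By \eqref{disc}, the diagonal cubic has slice rank at least $(n-d)/2$ on $\R^n$. Therefore $\rho(F)\ge\srk(C_v)\ge(n-d)/2-d/2$.
\end{proof}

\section{Embedding of Cubic Forms}

In this section we show that a norm of large quadratic rank can imitate any cubic form in fewer variables. The quadratic model cancels the Taylor expansion of $N^p$ at a point $v$ up to order two. Tilting an affine subspace through $v$ lets us prescribe the term of order three. Working inside an almost Euclidean section controls all remaining terms, including their behaviour far from $v$.

\begin{lem}\label{l:size}
If $F$ has integer coefficients, then $N(x)/\|x\|$ and $\|x\|/N(x)$ are moderate, uniformly in $x\ne0$.
\end{lem}

\begin{proof}
The first claim follows from $N(e_i)\le2^L$. Let $T$ be the symmetric $d$-linear form of $F$. Polarization gives $|T(x_1,\dots,x_d)|\le(d^d/d!)\prod_iN(x_i)$. So each linear form $d!\,T(e_{i_1},\dots,e_{i_{d-1}},x)$ is bounded by a moderate multiple of $N(x)$. These forms have moderate integer coefficients. They have no common nonzero root, since $F$ would vanish there. Applying Cramer's rule to $n$ independent ones proves the second claim.
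\end{proof}

We use the following form of Dvoretzky's theorem, due to Figiel, Lindenstrauss and Milman \cite{FLM}; see also \cite{MSch}. Suppose that a norm on $\R^n$ satisfies
\begin{equation}\label{cotype}
\mathbb E\,N\Bigl(\sum_i\xi_ix_i\Bigr)^d\ge c_1\sum_iN(x_i)^d
\end{equation}
for all finite families $(x_i)$, where the $\xi_i$ are independent uniform signs. Then, for $0<\eta<1$, it has a subspace of dimension $\lfloor c_2\eta^3n^{2/d}\rfloor$ that is $(1+\eta)$-isomorphic to a Euclidean space. Here $c_2$ depends only on $c_1$ and $d$.

\begin{lem}\label{l:section}
Let $w\ge3$, $0<\eta<1/2$ and $s(F)\ge(w/\eta)^{K_1}$. Then there is a rational matrix $G_0\in\R^{n\times w}$, with first column $v$, such that
\begin{equation}\label{section}
\bigl|F(G_0y)-\|y\|^d\bigr|\le\eta\|y\|^d\quad(y\in\R^w),\qquad \srk(C_v\circ G_0)\ge\frac{w-1}2.
\end{equation}
If $F$ has integer coefficients, $G_0$ can be chosen of polynomial bit size.
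\end{lem}

\begin{proof}
Let $\psi(t)=F(x+th)$. Since $F$ is convex, $\psi''$ is a nonnegative polynomial. Its coefficient of $t^{d-2}$ is $d(d-1)F(h)$. All norms on the polynomials of degree at most $d-2$ are equivalent, so
\[
F(x+h)+F(x-h)-2F(x)=\int_{-1}^1(1-|t|)\,|\psi''(t)|\,dt\ge2c_1F(h).
\]
Induction gives \eqref{cotype}. Since $n\ge s(F)$, for large $K_1$ there is a real matrix satisfying the first inequality of \eqref{section} with $\eta/2$ in place of $\eta$.

Write $G_0=[v,G']$ and consider $\Disc(C_v\circ G')$ as a polynomial in $G_0$. Its degree is less than $dw2^w$. It is nonzero by Lemma \ref{l:cubic}, because $s(F)>w^2$. It therefore has a non-root in every grid with $dw2^w$ points per coordinate. Take a fine rational grid next to the real matrix above. A non-root in this grid satisfies the first inequality, and by \eqref{disc} also the second. By Lemma \ref{l:size}, a grid whose points have polynomial bit size is fine enough.
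\end{proof}

The next lemma is a quantitative case of Birch's theorem on forms of odd degree. The topological proof follows the idea of Dol'nikov and Karasev \cite{DK}, who obtain a better bound.

\begin{lem}\label{l:plane}
Let $D=\binom{k+2}3$. Every real cubic form in $k(D+1)$ variables vanishes on a $k$-dimensional subspace.
\end{lem}

\begin{proof}
Split the space as $V_1\oplus\dots\oplus V_k$ with $\dim V_i=D+1$. For $u_i\in V_i$, consider the $D$ values $C(u_i,u_j,u_l)$, $i\le j\le l$, of the associated trilinear form. They define a section of a sum of $D$ line bundles over $\prod_i\mathbb P(V_i)$. Its top Stiefel--Whitney class is
\[
\prod_{i\le j\le l}(t_i+t_j+t_l)\ \in\ \mathbb F_2[t_1,\dots,t_k]/(t_1^{D+1},\dots,t_k^{D+1}).
\]
Each factor is a nonzero polynomial and the product has degree $D$, so the class is nonzero. Hence the section has a zero. The corresponding $u_1,\dots,u_k$ span the required subspace.
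\end{proof}

Let $\mathcal C_k$ be the set of cubic forms $f$ on $\R^k$ with $|f(z)|\le\|z\|^3$. For $f\in\mathcal C_k$ define the perturbed double well potential
\[
W_f(z)=(\|z\|^2-1)^2+f(z).
\]

\begin{thm}\label{t:embed}
Let $k\ge1$, $0<\theta\le1/10$ and $\rho(F)\ge(k/\theta)^{K_2}$. There are $v\in\R^n$ and $\alpha,\Delta>0$ with the following property. For each $f\in\mathcal C_k$ there are a matrix $G_f\in\R^{n\times k}$ of rank $k$ and a quadratic polynomial $q_f$ such that
\[
g_f(x)=q_f(x)+N(x)^p/\alpha\quad\text{and}\quad z_f(x)=(G_f^TG_f)^{-1}G_f^T(x-v)
\]
satisfy
\begin{itemize}
\item[(a)] $g_f(v+G_fz)\le W_f(z)+\theta$ whenever $\|z\|\le3$;
\item[(b)] $g_f(x)\ge\min\{W_f(z_f(x))-2\theta,\ 2\}$ for all $x\in\R^n$;
\item[(c)] for each unit vector $z$ there is $t\in[1-\theta,1+\theta]$ with $N(v+tG_fz)=\Delta$.
\end{itemize}
If $F$ has integer coefficients, then $\alpha^{\pm1}$, $\Delta^{\pm1}$ and the coefficients of $q_f$ are moderate. For rational $f$, they can be computed within $2^{-b}$ in polynomial time from $f$ and a string of length $(n+L+b)^{O(1)}$ that does not depend on $f$.
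\end{thm}

\begin{proof}
Put $k'=k\bigl(\binom{k+2}3+1\bigr)$, $w=2k'^2+4$ and $\eta=\theta/K_3$. The constant $K_3$ is taken large compared with the constants in the estimates below. Since $k/\theta\ge10$, the number $w/\eta$ is at most a constant power of $k/\theta$. By Theorem \ref{t:rank}, Lemma \ref{l:section} applies once $K_2$ is large. Take $G_0$ and $v$ from that lemma, and write $R=N^p$.

\smallskip
\emph{Step 1: expansion on the tangent hyperplane.}
On the hyperplane $Z=\{y\in\R^w:\nabla F(v)^TG_0y=0\}$ define
\begin{align*}
A(y)&=\tfrac pd\,F(v)^{p/d-1}\,C_v(G_0y),\\
E(y)&=R(v+G_0y)-R(v)-\tfrac12y^TG_0^T\nabla^2R(v)G_0y.
\end{align*}
Let $h\in Z$ be a unit vector. By \eqref{section}, the polynomial $F(v+tG_0h)-\|e_1+th\|^d$ is $O(\eta)$ on $[-1,1]$, so its coefficients are $O(\eta)$. Its linear coefficient is $-dh_1$, which gives $h_1=O(\eta)$. Thus the coefficients of $F(v+tG_0h)$ differ from those of $(1+t^2)^{d/2}$ by $O(\eta)$.

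Put $\varphi_h(t)=R(v+tG_0h)$ and $\varphi(t)=(1+t^2)^{p/2}$. It follows that $\varphi_h-\varphi$ and its first four derivatives are $O(\eta)$ on $[-1,1]$, and that $\varphi_h=(1+O(\eta))\varphi$ on $\R$. The polynomial $F(v+tG_0h)$ has no linear term. Hence $\varphi_h'(0)=0$, and the coefficient of $t^3$ in $\varphi_h$ is $A(h)$. In particular $A(h)=O(\eta)$.

Let $r(t)=\varphi(t)-1-\frac p2t^2$ and $\kappa=p(p-2)/8>0$, so that $r(t)=\kappa t^4+O(t^6)$ on $[-1,1]$. Taylor's theorem for $\varphi_h-\varphi$ gives, for $y\in Z$ with $\|y\|\le1$,
\begin{align}
E(y)&=A(y)+r(\|y\|)+O(\eta\|y\|^4),\label{near}\\
R(v+G_0y)&=R(v)+\bigl(\tfrac p2+O(\eta+\|y\|^2)\bigr)\|y\|^2.\label{radial}
\end{align}
Fix a constant $t_0\in(0,1]$ such that $r(t)\ge0.9\kappa t^4$ on $[0,t_0]$. For $\|y\|\ge t_0$ we have $E(y)=r(\|y\|)+O(\eta\|y\|^p)$. Since $p>2$, the function $r$ is positive for $t>0$, and $r(t)/t^p\to1$ as $t\to\infty$. Therefore
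\begin{equation}\label{far}
E(y)\ge c_3\|y\|^2\qquad(y\in Z,\ \|y\|\ge t_0).
\end{equation}

\emph{Step 2: prescribing the cubic term.}
By \eqref{section}, $\srk(A)\ge(w-3)/2>k'^2$. So $A$ is $k'$-universal by Lemma \ref{l:cubic}. This says that the components of the polynomial map $J\mapsto A\circ J$, defined on linear maps $J:\R^{k'}\to Z$, are algebraically independent. Write $A(\cdot,\cdot,\cdot)$ for the symmetric trilinear form of $A$. By the Jacobian criterion, the differential
\begin{equation}\label{diff}
B\longmapsto\bigl(u\mapsto3A(Ju,Ju,Bu)\bigr)
\end{equation}
maps onto the cubics on $\R^{k'}$ for all $J$ outside a proper algebraic set. Fix such a $J$ that is injective.

By Lemma \ref{l:plane}, there is a linear map $S:\R^k\to\R^{k'}$ such that $J_0=JS$ satisfies $J_0^TJ_0=I$ and $A\circ J_0=0$. Given $f$, let $B$ be the preimage of least norm of the cubic $u\mapsto f(J_0^TJu)$ under \eqref{diff}. Put $B_f=BS$. This depends linearly on $f$, and substituting $u=Sz$ gives
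\[
3A(J_0z,J_0z,B_fz)=f(z).
\]
Let $\Gamma\ge1$ bound the operator norms of all $B_f$, $f\in\mathcal C_k$. Define
\[
\tau=\eta/\Gamma^2,\qquad \alpha=\kappa\tau^4,\qquad Y_f=\tau(J_0+\kappa\tau B_f),\qquad G_f=G_0Y_f.
\]
We have $\tau\Gamma\le\tau\Gamma^2=\eta$, and the trilinear form $A$ has norm $O(1)$. Expanding and using $A\circ J_0=0$, we obtain for all $z$
\begin{equation}\label{tilt}
\|Y_fz\|=(1+O(\eta))\,\tau\|z\|,\qquad A(Y_fz)=\alpha\bigl(f(z)+O(\eta\|z\|^3)\bigr).
\end{equation}
In particular $G_f$ has rank $k$. By \eqref{near} and \eqref{tilt},
\begin{equation}\label{in}
\bigl|E(Y_fz)/\alpha-\|z\|^4-f(z)\bigr|\le\theta\qquad(\|z\|\le3).
\end{equation}
Now let $\|z\|\ge3$. If $\|Y_fz\|\le t_0$, the same formulas give $E(Y_fz)/\alpha\ge0.85\|z\|^4-1.1\|z\|^3$. Otherwise \eqref{far} gives $E(Y_fz)/\alpha\ge c_3\|z\|^2/(2\kappa\tau^2)$. In both cases
\begin{equation}\label{out}
E(Y_fz)/\alpha\ge4\|z\|^2\qquad(\|z\|\ge3).
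\end{equation}

Set $\Delta^p=R(v)+\frac p2\tau^2$. For a unit vector $z$ and $|t-1|\le\theta$, \eqref{radial} and \eqref{tilt} give
\[
R(v+tG_fz)=R(v)+\tfrac p2\tau^2t^2(1+O(\eta)).
\]
This is below $\Delta^p$ at $t=1-\theta$ and above it at $t=1+\theta$, which proves (c).

\smallskip
\emph{Step 3: the quadratic model.}
With $z=z_f(x)$, put
\[
q^0(x)=1-2\|z\|^2-\frac1\alpha\Bigl(R(v)+\tfrac12z^TG_f^T\nabla^2R(v)G_fz\Bigr),\qquad g^0=q^0+R/\alpha.
\]
Then $g^0(v+G_fz)=E(Y_fz)/\alpha-2\|z\|^2+1$. By \eqref{in} and \eqref{out}, this is within $\theta$ of $W_f(z)$ for $\|z\|\le3$, and is at least $19$ for $\|z\|\ge3$.

Since $p>2$, the function $g^0$ is coercive, uniformly in $f\in\mathcal C_k$. Choose $M\ge1$, independent of $f$, such that $g^0\ge-M$, the set $\{g^0\le2\}$ lies in a Euclidean ball centred at $v$, and $g^0$ is $M$-Lipschitz on that ball. The map $\pi(x)=v+G_fz_f(x)$ is the orthogonal projection onto the affine subspace $v+G_f\R^k$, and it preserves the ball. Define
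\[
q_f(x)=q^0(x)+\frac{(M+2)M^2}{\theta^2}\,\|x-\pi(x)\|^2.
\]
Then (a) holds. If $g_f(x)\le2$, then $x$ lies in the ball and $\|x-\pi(x)\|\le\theta/M$. Hence $g^0(\pi(x))\le g_f(x)+\theta<19$. This forces $\|z_f(x)\|<3$, so $W_f(z_f(x))\le g_f(x)+2\theta$. This proves (b).

\smallskip
\emph{Step 4: sizes.}
Suppose $F$ has integer coefficients. Since $\rho(F)\le n$, the numbers $w$ and $1/\eta$ are polynomially bounded. The matrix $G_0$ has polynomial bit size, and so does some rational basis of $Z$. The conditions on $J$ hold wherever a certain nonzero product of two minors does not vanish. That product has polynomial degree, so $J$ can be chosen rational of polynomial bit size.

Up to a factor lying between two positive constants, \eqref{diff} then has a rational matrix of polynomial bit size. The nonzero singular values of such a matrix, and those of $J$, have moderate reciprocals. Consequently $S$ is moderate and $\Gamma$ can be chosen moderate. So $\tau^{\pm1}$, $\alpha^{\pm1}$ and $\Delta^{\pm1}$ are moderate.

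By \eqref{section} and \eqref{tilt}, $N(G_fz)=(1+O(\eta))\tau\|z\|$. Lemma \ref{l:size} shows that $G_f$ and $(G_f^TG_f)^{-1}$ are moderate. Since $F(v)\ge1/2$, so are $\nabla^2R(v)$ and the coefficients of $q^0$. Lemma \ref{l:size} and $p>2$ now allow a moderate choice of $M$.

Finally, $q_f$ is obtained from $v$, $1/\alpha$, $1/\theta$, $R(v)$, $\nabla^2R(v)$, $M$ and the coefficients of the affine map $f\mapsto G_f$ by a bounded number of matrix sums and products and one inversion of $G_f^TG_f$. Errors in these data are amplified by at most a moderate factor. Their approximations, together with those of $\alpha$ and $\Delta^{\pm1}$, to $(n+L+b)^{O(1)}$ bits form the required string.
\end{proof}

We apply Theorem \ref{t:embed} to the cubics that Nesterov \cite{Nes} associated with graphs. For $\nu\ge2$ put
\[
k=\frac{\nu(\nu+1)}2,\qquad\beta=\frac1{1000\nu^2},\qquad\theta=\beta^2,\qquad
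\gamma_j=-\beta\sqrt{\frac2{27}\Bigl(1-\frac1j\Bigr)}\quad(1\le j\le\nu).
\]
Dividing $\gamma_j^2-\gamma_{j-1}^2$ by $|\gamma_j|+|\gamma_{j-1}|$ shows that
\begin{equation}\label{gap}
\gamma_{j-1}-\gamma_j\ge\frac{\beta}{8\nu^2}=125\,\theta\qquad(2\le j\le\nu).
\end{equation}
Write $z=(u,y)\in\R^k$ with $u\in\R^\nu$ and $y=(y_{ij})_{i<j}$. For a graph on $\nu$ vertices with edge set $\mathcal E$, let
\[
f(z)=\beta\sum_{ij\in\mathcal E}y_{ij}u_iu_j.
\]
Let $\omega$ be its clique number. The Motzkin--Straus theorem \cite{MoS} states that the maximum of $\sum_{ij\in\mathcal E}u_i^2u_j^2$ over $\|u\|=1$ is $\frac12(1-1/\omega)$. The maximum of $\|u\|^2\|y\|$ over $\|z\|=1$ is $2/\sqrt{27}$. By the Cauchy--Schwarz inequality, the minimum of $f$ on the unit sphere is therefore $\gamma_\omega$. In particular $f\in\mathcal C_k$.

Since $k/\theta\le\nu^{26}$, Theorem \ref{t:embed} applies whenever $\rho(F)\ge\nu^K$, where from now on $K=26K_2$. Consider the two problems
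\begin{equation}\label{two}
\min_{x\in\R^n}\ q_f(x)+N(x)^p/\alpha
\qquad\text{and}\qquad
\min_{N(x)\le\Delta}\ q_f(x)+\Delta^p/\alpha.
\end{equation}
After dropping constants and rescaling the objective or the variable, they are instances of (p-RS) and (TRS) with any prescribed weight or radius.

\begin{lem}\label{l:graph}
Let $\rho(F)\ge\nu^K$, and let $g$ be the objective of either problem in \eqref{two}.
\begin{itemize}
\item[(i)] $W_f\ge\gamma_\omega-3\theta$ on $\R^k$, and $g(x)\ge\min\{W_f(z_f(x))-2\theta,\,2\}$ for every feasible $x$.
\item[(ii)] For each unit vector $z$ with $f(z)=\gamma_\omega$, there is a feasible $x$ such that $z_f(x)$ is a positive multiple of $z$ and $g(x)\le\gamma_\omega+2\theta$.
\end{itemize}
In particular, both optimal values lie in $[\gamma_\omega-5\theta,\gamma_\omega+2\theta]$.
\end{lem}

\begin{proof}
With $t=\|z\|$ we have $W_f(z)\ge(t^2-1)^2+\gamma_\omega t^3$. This is nonnegative for $t\ge2$. For $t\le2$ we have $|t^3-1|\le3|t^2-1|$, so it is at least
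\[
\gamma_\omega+(t^2-1)^2-3\beta|t^2-1|\ge\gamma_\omega-3\beta^2.
\]
In both problems $g\ge g_f$ at feasible points, with equality when $N(x)=\Delta$. So (i) follows from Theorem \ref{t:embed}(b). For (ii), take $x=v+tG_fz$ with $t$ from part (c). Part (a) gives $g(x)\le(t^2-1)^2+\gamma_\omega t^3+\theta\le\gamma_\omega+9\theta^2+4\beta\theta+\theta\le\gamma_\omega+2\theta$.
\end{proof}

\section{Characterization of the Number of Local Minimizers}

The result of this section needs no complexity assumption, and $F$ may have arbitrary real coefficients.

\begin{thm}\label{t:count}
The following hold for each of (p-RS) and (TRS), with any given $\sigma>0$ or $\Delta>0$.
\begin{itemize}
\item[(a)] Every instance has at most $n^{O(\rho(F))}$ strict local minimizers.
\item[(b)] If $\nu\ge2$ and $\rho(F)\ge\nu^K$, some instance has at least $2^\nu$ strict local minimizers.
\end{itemize}
\end{thm}

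\begin{proof}
(a) We use the elimination idea of \cite{Bar,GP}. If $H\succeq0$, the problem is convex and has at most one strict local minimizer. So assume $H\not\succeq0$. Then local minimizers of (p-RS) are nonzero, and those of (TRS) lie on the smooth hypersurface $F=\Delta^d$.

Given finitely many strict local minimizers, every sufficiently small change of $c$ leaves a local minimizer near each of them. The objective of (p-RS) is $C^2$. By Sard's theorem, for almost every $c$ all its critical points are nondegenerate. The same holds for the objective of (TRS) restricted to the hypersurface. It therefore suffices to count nonzero nondegenerate critical points.

Take \eqref{rep} with $\rho=\rho(F)$, and write $q=(q_1,\dots,q_\rho)$ and $p/d=p_1/p_2$ with positive integers $p_1,p_2$. A critical point satisfies $Hx+c+\mu\nabla F(x)=0$ for a unique $\mu$. Equivalently,
\begin{equation}\label{kkt}
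Hx+c+\sum_{i=1}^\rho\lambda_i\nabla q_i(x)=0,\qquad\lambda=\mu\nabla\Phi(q(x)).
\end{equation}
One more equation completes the system. For (TRS) it is $F(x)=\Delta^d$. For (p-RS) it is $(\mu F(x))^{p_2}=(\sigma/d)^{p_2}F(x)^{p_1}$, with $\mu>0$.

Write the first equation of \eqref{kkt} as $H(\lambda)x+c(\lambda)=0$, with $H(\lambda)$ and $c(\lambda)$ affine in $\lambda$. The Hessian of the objective of (p-RS), or of the Lagrangian of (TRS), differs from $H(\lambda)$ by a matrix with range in the span of the $\nabla q_i(x)$. By nondegeneracy that Hessian has rank at least $n-1$. So the symmetric matrix $H(\lambda)$ has a nonsingular principal submatrix whose index set $I$ has at least $n-\rho-1$ elements.

Fix $I$ and eliminate $x_I$ by Cramer's rule. Clearing denominators gives equations of degree $O(n)$ in at most $2\rho+2$ unknowns, namely $\lambda$, $\mu$ and the remaining coordinates of $x$. Nondegenerate critical points are isolated, so those associated with $I$ give distinct isolated real solutions. By Milnor's theorem \cite{Mil}, a real algebraic set in $\R^j$ defined by equations of degree at most $D$ has at most $D(2D-1)^{j-1}$ components. There are at most $(n+1)^{\rho+1}$ choices of $I$, and (a) follows.

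(b) Use \eqref{two} for the complete graph. If $z=(u,y)$ has some $u_i=0$, then $f(z)$ equals the value of the cubic of the graph with vertex $i$ isolated. That graph has clique number $\nu-1$. By Lemma \ref{l:graph}(i) and \eqref{gap}, a feasible $x$ for which $z_f(x)$ has some $u_i=0$ satisfies
\[
g(x)\ge\gamma_{\nu-1}-5\theta\ge\gamma_\nu+120\theta.
\]
The compact set of feasible points with $g\le\gamma_\nu+10\theta$ therefore splits into disjoint compact sets $X_\xi$, indexed by the sign vector $\xi\in\{\pm1\}^\nu$ of $u$.

For each $\xi$, the cubic $f$ has a minimizer on the unit sphere with $u_i=\xi_i\sqrt{2/(3\nu)}$ and $y_{ij}$ proportional to $-u_iu_j$. By Lemma \ref{l:graph}(ii), each $X_\xi$ contains a point with $g\le\gamma_\nu+2\theta$.

The concave function $\zeta\mapsto\min_{x\in X_\xi}\{g(x)+\zeta^Tx\}$ is differentiable almost everywhere, and where it is differentiable the minimizer is unique. Choose one small $\zeta$ with this property for all $\xi$. Each of the $2^\nu$ minimizers then has $g<\gamma_\nu+10\theta$, so all nearby feasible points lie in the same $X_\xi$. They are thus strict local minimizers of the instance with objective $g(x)+\zeta^Tx$.
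\end{proof}

\section{Complexity of the Subproblems}

In this section $F$ has integer coefficients of at most $L$ bits, and all other data are rational. We count bit operations.

\subsection{NP-hardness under Nonuniform Reductions}

\begin{thm}\label{t:hard}
Let $\nu\ge2$ and $\rho(F)\ge\nu^K$. Consider (p-RS) with $\sigma=1$ or (TRS) with $\Delta=1$. There is a string of length $(n+L)^{O(1)}$, depending only on $F$ and $\nu$, with the following property. From this string and any graph on $\nu$ vertices, one can compute in polynomial time rational $H$, $c$ and $\varepsilon>0$ such that the clique number is recoverable in polynomial time from any $\varepsilon$-approximation of the optimal value.
\end{thm}

\begin{proof}
By Lemma \ref{l:graph} and \eqref{gap}, an approximation within $10\theta$ of either optimal value in \eqref{two} determines $\omega$. Multiply the first objective by $\alpha/p$, or substitute $x=\Delta x'$ in the second problem, and remove the constant term. This gives an instance of the required form with moderate real data $H$ and $c$.

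By Lemma \ref{l:size}, the minimizers of all instances whose data are within distance one of $(H,c)$ lie in a ball of moderate radius. Changing the data by at most $2^{-b}$ therefore changes the optimal value by at most a moderate multiple of $2^{-b}$. Since $1/\alpha$ and $1/\theta$ are moderate, some $b=(n+L)^{O(1)}$ makes all rounding errors, together with $\varepsilon=2^{-b}$, less than $10\theta$ on the scale of \eqref{two}. The last part of Theorem \ref{t:embed} computes $H$, $c$, the scale and the constant term to this precision.
\end{proof}

\subsection{Polynomially Solvable Cases}

We now allow $m\ge0$ additional constraints
\begin{equation}\label{lin}
l_i\le a_i^Tx\le u_i,\qquad i=1,\dots,m.
\end{equation}
We use Theorem 1.2 of Grigoriev and Pasechnik \cite{GP}. Let $Q:\R^{n'}\to\R^j$ have components of degree at most two, and let $P$ have degree at most $D$, both with integer coefficients. Then one can decide whether $P(Q(x))=0$ has a real solution, and compute an algebraic solution if so, in $(Dn')^{O(j)}$ arithmetic operations. The integers involved have at most $(Dn')^{O(j)}$ times the input bit size.

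\begin{thm}\label{t:alg}
Suppose the rational representation of Theorem \ref{t:rank} is given. For (p-RS) or (TRS) subject to \eqref{lin}, one can detect infeasibility, or compute the optimal value within $\varepsilon$ and an algebraic feasible point that is $\varepsilon$-optimal, in time
\[
(n+m)^{O(\rho(F)^{d-1}+m)}
\]
times a polynomial in the input length and $\log(1/\varepsilon)$.
\end{thm}

\begin{proof}
The representation $F=\Phi\circ q$ has $O(\rho(F)^{d-1})$ forms. Let $q_0(x)=\frac12x^THx+c^Tx$ and $p/d=p_1/p_2$. Write \eqref{lin} as $\ell_j(x)\ge0$, $j=1,\dots,2m$, with $\ell_j$ affine. The constrained (p-RS) has a feasible point of value at most $\gamma$ if and only if the system
\[
\Phi(q(x))=t^{2p_2},\qquad q_0(x)+\frac\sigma p\,t^{2p_1}+y_0^2=\gamma,\qquad \ell_j(x)=y_j^2\quad(j=1,\dots,2m)
\]
has a real solution $(x,t,y)$. For (TRS), replace the first two equations by $\Phi(q(x))+t^2=\Delta^d$ and $q_0(x)+y_0^2=\gamma$.

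The sum of the squared residuals is a polynomial of bounded degree in $O(\rho(F)^{d-1}+m)$ functions of degree at most two. So the theorem of \cite{GP} applies. Omitting the equation that contains $\gamma$ tests feasibility. A nonempty rational polyhedron contains a point of polynomial bit size. Together with Lemma \ref{l:size}, this places the optimal value in an interval with endpoints of polynomial bit size. Bisection on $\gamma$ completes the proof.
\end{proof}

To state the dichotomy, let $F_n^{1/d}$ be a sequence of polynomial norms on $\R^n$ with integer coefficients of $n^{O(1)}$ bits. We say that a subproblem has \emph{polynomial circuits} if, whenever its data and $\varepsilon$ are written with $b$ bits, its optimal value can be approximated within $\varepsilon$ by Boolean circuits of size $(n+b)^{O(1)}$. It has \emph{quasi-polynomial circuits} if size $2^{(\log(n+b))^{O(1)}}$ suffices. Circuits allow arbitrary preprocessing of the norm. We use the following weak nonuniform form of the exponential time hypothesis.
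\begin{quote}
(H) For some $\delta>0$ and all large $\nu$, circuits computing the clique number of graphs on $\nu$ vertices have size at least $2^{\nu^\delta}$.
\end{quote}

\begin{cor}\label{c:dich}
For each of (p-RS) and (TRS) in the norms $F_n^{1/d}$:
\begin{itemize}
\item[(a)] If $\rho(F_n)$ is bounded, the subproblem has polynomial circuits.
\item[(b)] If $\rho(F_n)\ge n^{\delta'}$ for some $\delta'>0$ and all large $n$, it has no polynomial circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item[(c)] Under (H), it has quasi-polynomial circuits if and only if $\rho(F_n)\le(\log n)^{O(1)}$ for large $n$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{t:alg} with $m=0$ gives (a) and the sufficiency in (c). For (b), apply Theorem \ref{t:hard} with $n=\lceil\nu^{K/\delta'}\rceil$. For the necessity in (c), let $\nu_n=\lfloor\rho(F_n)^{1/K}\rfloor$. Quasi-polynomial circuits and Theorem \ref{t:hard} give circuits of size $2^{(\log n)^{O(1)}}$ for the clique number on $\nu_n$ vertices. By (H), either $\nu_n$ is below a constant or $\nu_n^\delta\le(\log n)^{O(1)}$.
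\end{proof}

\begin{cor}\label{c:sym}
Suppose that each $F_n$ is symmetric and is not a multiple of $\|x\|^d$. Then, for large $n$, both subproblems have instances with $2^{n^{\Omega(1)}}$ strict local minimizers. Neither has polynomial circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{cor}

\begin{proof}
Combine Proposition \ref{p:sym} with Theorem \ref{t:count}(b) and Corollary \ref{c:dich}(b).
\end{proof}

\section{Conclusions}

For polynomial norms of fixed degree and fixed rational $p>2$, the quadratic rank controls both the number of strict local minimizers and the cost of solving (p-RS) and (TRS) to high accuracy. A norm built from few linear and quadratic forms gives tractable subproblems. A norm that needs many has a third derivative of large slice rank, and its subproblems can then imitate arbitrary cubic optimization on a sphere of dimension $\rho^{\Omega(1)}$.

Several questions remain. The exponents in our upper and lower bounds differ, and we do not decide polynomial solvability when the quadratic rank is unbounded but polylogarithmic. Our reduction is nonuniform because Lemmas \ref{l:section} and \ref{l:plane} are used only as existence statements. We also do not know the corresponding classification for norms that are not polynomial, or whose degree grows with the dimension.

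\end{document}
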